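# When Does Laplace Smoothing Stabilize Entropy and Mutual Information?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether adding pseudocounts really makes information scores fluctuate less. For entropy we show that it always does. For every distribution and sample size, the centered smoothed entropy decreases in convex order as the pseudocount grows, and we determine the sharp contraction factor. The proof rests on a correlation inequality of independent interest: any two Schur-convex functions of a sample histogram are nonnegatively correlated. This holds for arbitrary cell probabilities, under sampling with replacement, without replacement, or from a Pólya urn. For smoothed mutual information we find a dichotomy. Under the permutation model, smoothing is guaranteed not to increase the variance exactly when one of the two marginals is uniform on its support. Without this condition the variance can grow by an unbounded factor, and even a single pseudocount can multiply it by more than five.

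**KEYWORDS:** Laplace smoothing, mutual information, convex order, majorization, correlation inequalities

## 1 INTRODUCTION

Dependency discovery maximizes an estimated score over many candidates, so noise in the score turns into false discoveries. Pennerath, Mandros and Vreeken [13] proposed to add a pseudocount $\alpha$ to each cell of a contingency table, which yields *smoothed entropy* and *smoothed mutual information* (SMI). One of their arguments is that these scores have lower variance than the plug-in scores. They illustrate it with the entropy of a Bernoulli variable [13, Sec. 2.3]. The argument is plausible, since smoothing shrinks each estimated probability linearly. The scores are nonlinear, however, and to our knowledge nobody has asked when the conclusion holds.

Existing analyses treat each estimator separately. For $n$ samples over $K$ values, the variance of plug-in entropy is at most $\min\{\log^2 n,\,2(3+\log K)^2\}/n$ [1, 7]. Jiao et al. [7, Thm. 4] give a similar worst-case bound for smoothed entropy when $n\ge\max\{K\alpha,2e\alpha\}$. Such bounds do not say which estimator varies less at a given distribution. For mutual information, Romano et al. [14] computed the variance of the plug-in score under the permutation model.

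A direct comparison leads to a correlation inequality for the majorization order. The FKG theorem [5] does not apply, because this order does not form a distributive lattice. The closest published result we know is by Kerner and Némethi [9], who prove the inequality when all histograms are equally likely. Cohen and Sackrowitz [4] study association of multinomial counts for a different family of orders, given by contrast cones. We need the majorization order with *unequal* cell probabilities, where the law of the histogram has no symmetry.

Our contributions are the following. We (1) prove this inequality for all multinomial, multivariate hypergeometric and Dirichlet-multinomial laws, (2) deduce that smoothing contracts entropy in convex order, with sharp upper and lower factors, (3) characterize the marginals for which smoothing reduces the permutation variance of mutual information, and (4) show that the pseudocounts used in [13] can increase this variance substantially. Proofs are collected in the appendix.

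## 2 FLUCTUATIONS OF SMOOTHED SCORES

### 2.1 Notation and basic notions

Logarithms are natural, and $\varphi(t)=t\log t$. For a histogram $\mathbf n=(n_1,\dots,n_K)$ of $n$ records and $\alpha\ge0$, the smoothed entropy is the entropy of the probabilities $(n_i+\alpha)/(n+K\alpha)$. That is,

$$\tilde H^{(\alpha)}=\log(n+K\alpha)-\frac{S_\alpha}{n+K\alpha},\qquad S_\alpha=\sum_i\varphi(n_i+\alpha).\tag{1}$$

For two variables with domain sizes $N_X$ and $N_Y$, we write $n_{x,y}$ for the cell counts and $n_x,n_y$ for the margins, and we set $K=N_XN_Y$. The SMI $\tilde I^{(\alpha)}$ is the mutual information of the distribution $(n_{x,y}+\alpha)/(n+K\alpha)$. The plug-in scores $\hat H$ and $\hat I$ correspond to $\alpha=0$.

For a random variable $A$, let $A^\circ=A-\mathbb EA$, and let $\operatorname{sd}A$ be its standard deviation. The *convex order* $A\le_{cx}B$ means that $\mathbb E\Phi(A)\le\mathbb E\Phi(B)$ for all convex $\Phi:\mathbb R\to\mathbb R$.

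For a function $F$ on histograms of size $n$ and a histogram $\mathbf m$ of size $n-1$, let

$$D_{ij}F(\mathbf m)=F(\mathbf m+e_i)-F(\mathbf m+e_j).$$

The function $F$ is *Schur-convex* if it is symmetric and $D_{ij}F(\mathbf m)\ge0$ whenever $m_i>m_j$. Equivalently, it is nondecreasing under majorization [12]. Examples are the largest count, the number of unseen values, and $\sum_if(n_i)$ for convex $f$. A nondecreasing function of a Schur-convex function is again Schur-convex.

### 2.2 Sampling models

An *urn sample* is specified by weights $w_i\ge0$ with total $W>0$ and a parameter $\delta\in\{-1,0,1\}$. If the first $k$ draws have histogram $\mathbf m$, the next draw equals $i$ with probability

$$\frac{w_i+\delta m_i}{W_k},\qquad W_k=W+\delta k .$$

The case $\delta=0$ is i.i.d. sampling from an arbitrary distribution. The case $\delta=1$ is Pólya's urn, that is, sampling under a Dirichlet prior. The case $\delta=-1$ is subsampling a dataset without replacement, for which we assume integer weights and $n<W$. In each case the probability of a sequence of draws depends only on its histogram.

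For two variables we use the *permutation model*, the null model behind the reliable fraction of information [10]. The $X$ column is fixed and the $Y$ column is shuffled uniformly at random. We call a margin *balanced* if its nonzero entries are all equal.

### 2.3 Why the question is not pointwise

If $\tilde H^{(\alpha)}$ were a 1-Lipschitz function of $\hat H$, its variance would be smaller under any sampling scheme. In general it is not even a function of $\hat H$. The histograms $(4,1,1,1,1)$ and $(2,2,2,2,0)$ both have $S_0=8\log2$, while their values of $S_1$ are about $13.59$ and $13.18$. If we pick one of them by a coin flip and list its records in random order, then $\operatorname{Var}\hat H=0<\operatorname{Var}\tilde H^{(1)}$. A proof must therefore use more about the sample than exchangeability.

### 2.4 Problem statement

**Problem 1.** *For which distributions does raising $\alpha$ reduce the fluctuations of $\tilde H^{(\alpha)}$, respectively $\tilde I^{(\alpha)}$, at every sample size, and by how much?*

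## 3 STABILITY

### 3.1 A correlation inequality

Our main tool is the following.

**Theorem 3.1.** *Let $\mathbf n$ be the histogram of an urn sample with arbitrary weights. For all Schur-convex $F$ and $G$,*

$$\operatorname{Cov}\big(F(\mathbf n),G(\mathbf n)\big)\ge0 .$$

For example, any two plug-in Rényi entropies of one sample are nonnegatively correlated, and so are the events that they exceed given thresholds. The inequality of Kerner and Némethi is the case $\delta=1$, $w_1=\dots=w_K=1$.

The proof has two steps. By a *$k$-fork* of an urn we mean two runs that share their first $k$ draws and then continue independently from the state reached. The first step expresses the covariance through forks. For $\delta=0$ it is a version of the interpolation identity in [3].

**Property 1.** *For arbitrary $F$ and $G$,*

$$\operatorname{Cov}(F,G)=\sum_{\substack{i<j\\ w_iw_j>0}}\ \sum_{k=0}^{n-1}\frac{w_iw_j\,W_n^2}{W_0W_1W_kW_{k+1}}\ \mathbb E^{ij}_k\big[D_{ij}F(\mathbf m)\,D_{ij}G(\mathbf m')\big].$$

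*Under $\mathbb E^{ij}_k$, the histograms $\mathbf m,\mathbf m'$ have size $n-1$ and come from a $k$-fork of the urn with weights $w^{ij}=w+\delta(e_i+e_j)$.*

With equal weights, the value that leads at the branching point is also favored at the end. Each term is then nonnegative even after conditioning on the shared draws, in the spirit of the convolution theorem of Marshall and Olkin [11]. With unequal weights the rarer value may lead at the branching point, and this argument fails. The second step shows that the average over the shared draws is still nonnegative.

**Property 2.** *Consider an urn with values $\pm1$ and weights $w_+,w_-\ge\max\{\delta,0\}$. Let $U$ and $V$ be the sums of the draws in the two runs of a fork, whose lengths may differ. If $u,v:\mathbb Z\to\mathbb R$ are odd and nonnegative on the positive integers, then $\mathbb E[u(U)v(V)]\ge0$.*

The functions $u$ and $v$ need not be monotone. Appendices 6.1–6.3 prove both properties and the theorem.

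### 3.2 Smoothed entropy

Let $c(\alpha)=\varphi(\alpha+2)-2\varphi(\alpha+1)+\varphi(\alpha)$.

**Theorem 3.2.** *For every urn sample and all $0\le\alpha\le\beta$,*

$$\frac{n+K\alpha}{n+K\beta}\cdot\frac{c(\beta)}{c(\alpha)}\,\big(\tilde H^{(\alpha)}\big)^\circ\ \le_{cx}\ \big(\tilde H^{(\beta)}\big)^\circ\ \le_{cx}\ \frac{n+K\alpha}{n+K\beta}\cdot\frac{n+2\alpha}{n+2\beta}\,\big(\tilde H^{(\alpha)}\big)^\circ .$$

*Moreover, $\alpha\mapsto\operatorname{Var}\tilde H^{(\alpha)}$ is completely monotone on $(0,\infty)$, that is, its derivatives alternate in sign.*

For instance, at every distribution and sample size,

$$0.377\,\frac{n}{n+K}\,\operatorname{sd}\hat H\ \le\ \operatorname{sd}\tilde H^{(1)}\ \le\ \frac{n}{n+K}\cdot\frac{n}{n+2}\,\operatorname{sd}\hat H .$$

Convex order controls more than the variance. Any bound on the moment generating function of $\hat H^\circ$, or on its absolute moments of order at least one, passes to smoothed entropy at a reduced scale. This includes the sparse regime $K\alpha>n$.

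Conditional entropy contracts further when the groups are small.

**Corollary 3.3.** *Draw records i.i.d. from any joint distribution of $(X,Y)$, condition on the $X$ column, and let $m=\max_xn_x$. The conditional entropy of the smoothed table satisfies, for $0\le\alpha\le\beta$,*

$$\tilde H^{(\beta)}(Y|X)^\circ\ \le_{cx}\ \frac{n+K\alpha}{n+K\beta}\cdot\frac{m+2\alpha}{m+2\beta}\ \tilde H^{(\alpha)}(Y|X)^\circ .$$

Both statements are proved in Appendix 6.4.

### 3.3 Smoothed mutual information

SMI is a signed sum of three smoothed entropies, and Theorem 3.2 applies to each of them. Under independence, however, the first-order fluctuations of the three plug-in entropies cancel. Smoothing can destroy this cancellation.

In the permutation model, this is the only thing that can go wrong. For a statistic $A$, let $A^\perp$ be $A$ minus its least-squares approximation by an affine function of the cell counts.

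**Property 3.** *In the permutation model, for any two cells and any convex $f$ and $g$,*

$$\mathbb E\big[f(n_{x',y'})^\perp\,g(n_{x,y})^\perp\big]\ge0 .$$

For a single cell this is the one-dimensional inequality of Bonnefont, Hillion and Saumard [2, Thm. 1.2], itself an analogue of a Gaussian inequality of Hu.

**Theorem 3.4.** *Consider the permutation model, and let $m=\min\{\max_xn_x,\max_yn_y\}$.*

*(a) For all margins, $(n+K\alpha)(m+\alpha)\operatorname{sd}\big((\tilde I^{(\alpha)})^\perp\big)$ is nonincreasing in $\alpha$.*

*(b) If one margin is balanced, then $(n+K\alpha)(m+\alpha)\operatorname{sd}\tilde I^{(\alpha)}$ is nonincreasing in $\alpha$.*

*(c) Fix $\gamma>0$ and rational distributions $p$ and $q$, neither of them balanced. For margins $np$ and $nq$, as $n\to\infty$,*

$$\operatorname{Var}\hat I=O(n^{-2}),\qquad \operatorname{Var}\tilde I^{(\gamma n)}=\Theta(n^{-1}).$$

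*Part (c) also holds for i.i.d. records from $p\otimes q$.*

Thus, for given marginal frequencies, the permutation variance satisfies $\operatorname{Var}\tilde I^{(\alpha)}\le\operatorname{Var}\hat I$ for all $n$ and $\alpha$ **if and only if one marginal is balanced**. A balanced target $Y$ gives the guarantee for every candidate feature set. The proofs are in Appendices 6.5 and 6.6.

## 4 EXAMPLES

We now examine how tight these results are. The computations are in Appendix 6.7.

### 4.1 Sharpness of the factors

**Property 4.** *For $n=2$, the left inequality in Theorem 3.2 is an equality. For i.i.d. samples from $(\frac12,\frac12,0,\dots,0)$,*

$$(n+K\alpha)(n+2\alpha)\operatorname{sd}\tilde H^{(\alpha)}=n/\sqrt2+O(1)$$

*uniformly in $K\ge2$ and $\alpha\ge0$. The factor on the right is therefore optimal up to $1+O(1/n)$.*

### 4.2 A rare feature and a rare class

Theorem 3.4(c) uses large pseudocounts, but the effect appears for every fixed one.

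**Property 5.** *Let $X$ and $Y$ be binary, both with margin $(r,n-r)$, where $n\to\infty$ and $r^2/n\to1/e$. Let $T$ be Poisson with mean $1/e$. In the permutation model, for each fixed $\alpha>0$,*

$$\frac{\operatorname{Var}\tilde I^{(\alpha)}}{\operatorname{Var}\hat I}\ \longrightarrow\ \frac{\operatorname{Var}\varphi(T+\alpha)}{\operatorname{Var}\varphi(T)}>1 .$$

| $\alpha$ | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|
| limiting variance ratio | 3.4 | 5.6 | 9.3 | 17.2 |

**Table 1: The limit in Property 5, rounded, for the four pseudocounts used in [13].**

### 4.3 The role of the assumptions

*Theorem 3.1 fails for independent records with different distributions.* Fix three records with values $1,2,3$. Add three independent records, the $k$-th uniform on $\{k,4\}$. The events "some count is at least 3" and "some count is 0" have Schur-convex indicators. They are disjoint and each has probability $1/8$, so their covariance is $-1/64$.

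*Theorem 3.2 fails for unequal pseudocounts.* For $n=1$ the plug-in entropy is constant, while the smoothed entropy depends on the pseudocount of the observed value.

*Theorem 3.4(b) needs balance in the data, not only in the population.* Take two i.i.d. records in which $Y$ is a fair bit and $X$ always takes the first of its two values. Then $\hat I=0$, while for $\alpha>0$ the SMI is positive exactly when the two labels agree.

## 5 CONCLUSION

We determined when Laplace smoothing reduces the fluctuations of information scores. For entropy it does so at every distribution, as a consequence of a correlation inequality for histograms. For mutual information under the permutation model, the guarantee holds exactly when a marginal is balanced.

These results concern fluctuations about the mean and make no claim about bias. We leave open whether Theorem 3.4(b) holds in convex order, and how large the variance ratio can be over all margins when $\alpha$ is fixed.

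## REFERENCES

[1] A. Antos and I. Kontoyiannis. 2001. Convergence properties of functional estimates for discrete distributions. *Random Struct. Algor.* 19, 163–193.

[2] M. Bonnefont, E. Hillion, and A. Saumard. 2023. Covariance inequalities for convex and log-concave functions. arXiv:2302.05208.

[3] S. Chatterjee. 2008. A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

[4] A. Cohen and H. B. Sackrowitz. 1996. Cone order association and stochastic cone ordering with applications to order-restricted testing. *Ann. Statist.* 24, 2036–2048.

[5] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. 1971. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 89–103.

[6] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[7] J. Jiao, K. Venkat, Y. Han, and T. Weissman. 2017. Maximum likelihood estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 63, 6774–6798.

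[8] S. Karlin. 1968. *Total Positivity*. Stanford University Press.

[9] D. Kerner and A. Némethi. 2014. A generalized FKG-inequality for compositions. arXiv:1412.8200.

[10] P. Mandros, M. Boley, and J. Vreeken. 2017. Discovering reliable approximate functional dependencies. In *KDD*, 355–363.

[11] A. W. Marshall and I. Olkin. 1974. Majorization in multivariate distributions. *Ann. Statist.* 2, 1189–1200.

[12] A. W. Marshall, I. Olkin, and B. C. Arnold. 2011. *Inequalities: Theory of Majorization and Its Applications* (2nd ed.). Springer.

[13] F. Pennerath, P. Mandros, and J. Vreeken. 2020. Discovering approximate functional dependencies using smoothed mutual information. In *KDD*, 1254–1264.

[14] S. Romano, J. Bailey, N. X. Vinh, and K. Verspoor. 2014. Standardized mutual information for clustering comparisons: one step further in adjustment for chance. In *ICML*, 1143–1151.

## 6 APPENDIX

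### 6.1 Proof of Property 1

Let $\mathbf n^k$ be the histogram of the first $k$ draws. Set $F_n=F$, and for every histogram $\mathbf m$ of size $k<n$ define

$$F_k(\mathbf m)=\sum_l\frac{w_l+\delta m_l}{W_k}\,F_{k+1}(\mathbf m+e_l).$$

Define $G_k$ in the same way. Then $F_k(\mathbf n^k)$ and $G_k(\mathbf n^k)$ are martingales. Under a distribution $\pi$, the covariance of vectors $a$ and $b$ is $\sum_{i<j}\pi_i\pi_j(a_i-a_j)(b_i-b_j)$. Summing the covariances of the martingale increments therefore gives

$$\operatorname{Cov}(F,G)=\sum_{k=0}^{n-1}\sum_{i<j}\sum_{\mathbf m}\mathbb P(\mathbf n^k=\mathbf m)\frac{(w_i+\delta m_i)(w_j+\delta m_j)}{W_k^2}\,D_{ij}F_{k+1}(\mathbf m)\,D_{ij}G_{k+1}(\mathbf m).\tag{2}$$

Pairs with $w_iw_j=0$ contribute nothing, so fix a pair with $w_iw_j>0$. Write $\mathbb P^{ij}$ and $\mathbb E^{ij}$ for the urn with weights $w^{ij}$.

A sequence of $k$ draws followed by $i,j$ is as likely as $i,j$ followed by that sequence. Hence

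$$\mathbb P(\mathbf n^k=\mathbf m)\frac{(w_i+\delta m_i)(w_j+\delta m_j)}{W_kW_{k+1}}=\frac{w_iw_j}{W_0W_1}\,\mathbb P^{ij}(\mathbf n^k=\mathbf m).\tag{3}$$

For $k\le n-2$, the definition of $F_{k+1}$ gives

$$W_{k+1}D_{ij}F_{k+1}(\mathbf m)=\sum_l(w_l+\delta m_l)D_{ij}F_{k+2}(\mathbf m+e_l)+\delta\big[F_{k+2}(\mathbf m+2e_i)-F_{k+2}(\mathbf m+2e_j)\big].$$

The bracket equals $D_{ij}F_{k+2}(\mathbf m+e_i)+D_{ij}F_{k+2}(\mathbf m+e_j)$. The right side is thus $\sum_l(w^{ij}_l+\delta m_l)D_{ij}F_{k+2}(\mathbf m+e_l)$, and these coefficients sum to $W_{k+2}$. Iterating, we obtain for every $k\le n-1$ and every $\mathbf m$ of positive $\mathbb P^{ij}$-probability

$$D_{ij}F_{k+1}(\mathbf m)=\frac{W_n}{W_{k+1}}\,\mathbb E^{ij}\big[D_{ij}F(\mathbf n^{n-1})\mid\mathbf n^k=\mathbf m\big].\tag{4}$$

The same holds for $G$. Insert (3) and (4) into (2). The product of the two conditional expectations, averaged over $\mathbf n^k$, is the expectation over a $k$-fork. ∎

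### 6.2 Proof of Property 2

Reversing all signs leaves $u(U)v(V)$ unchanged, so we may assume $h=w_+-w_-\ge0$. Let $Q(x,y)=\mathbb P(U=x,V=y)$. Since $u$ and $v$ are odd, it suffices to prove that for all $a,b>0$,

$$Q(a,b)+Q(-a,-b)\ \ge\ Q(a,-b)+Q(-a,b).\tag{5}$$

We establish two facts:

$$Q(a,b)\,Q(-a,-b)\ge Q(a,-b)\,Q(-a,b),\tag{6}$$

$$Q(a,b)\ge\max\{Q(a,-b),\,Q(-a,b)\}.\tag{7}$$

They imply (5). If $Q(a,b)=0$, the right side of (5) vanishes by (7). Otherwise, by (6), the left side minus the right side is at least

$$\frac{\big(Q(a,b)-Q(a,-b)\big)\big(Q(a,b)-Q(-a,b)\big)}{Q(a,b)}\ \ge\ 0 .$$

**Proof of (6).** This is a standard total positivity argument [8]. The running sum is a Markov chain with steps $\pm1$, and at each time its states have a fixed parity. Each one-step transition matrix is thus nonnegative and bidiagonal, where we set the rows of unreachable states to zero. Its $2\times2$ minors are therefore nonnegative.

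We have $Q=P_1^{\top}\Pi P_2$, where $P_1,P_2$ are products of such matrices and $\Pi$ is the diagonal matrix of the law at the branching point. By the Cauchy–Binet formula, the $2\times2$ minors of $Q$ are nonnegative.

**Proof of (7).** Say that a nonnegative function $\mu$ on a parity class of $\mathbb Z$ *leans right* if

$$\mu(y)\le\mu(x)\quad\text{whenever }y\le-|x| .$$

We show that $Q(a,\cdot)$ leans right, which gives $Q(a,-b)\le Q(a,b)$. Exchanging the two runs then gives the other half of (7).

*At the branching point.* Let $Z$ be the sum of the $\ell$ shared draws, and let the first run have $\ell_1$ further draws. Put $\mu(s)=\mathbb P(Z=s,U=a)$. All sequences of length $\ell+\ell_1$ with sum $a$ are equally likely. Hence $\mu(s)$ is a constant multiple of $C_\ell(s)\,C_{\ell_1}(a-s)$, where $C_\ell(s)$ counts the sign sequences of length $\ell$ with sum $s$.

On its parity class, $C_\ell(s)$ is a nonincreasing function of $|s|$. If $y\le-|x|$, then $|y|\ge|x|$ and $|a-y|=a+|y|\ge|a-x|$. So $\mu$ leans right.

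*Along the second run.* Given $Z$, the remainder of the second run is independent of $U$. Thus $Q(a,\cdot)$ is obtained from $\mu$ by applying the transitions of the chain. It remains to show that one transition, from time $t$ to $t+1$, preserves leaning right.

Let $\mu$ now denote the function at time $t$ and $\nu$ the function at time $t+1$. Put $R=w_++w_-+\delta t>0$. For $x$ of the parity of $t+1$, put $k_\pm(x)=(t+1\pm x)/2$. Then

$$R\,\nu(x)=A(x)\,\mu(x-1)+B(x)\,\mu(x+1),$$

where $A(x)=w_++\delta(k_+(x)-1)$ and $B(x)=w_-+\delta(k_-(x)-1)$. These coefficients satisfy

$$A(x)+B(x)=R-\delta,\qquad A(x)-B(-x)=h.\tag{8}$$

Call $x$ *admissible* if $k_\pm(x)\ge0$ and, when $\delta=-1$, also $k_\pm(x)\le w_\pm$. The function $\nu$ vanishes at all other points. At admissible points $A,B\ge0$; for $\delta=1$ this uses the hypothesis $w_\pm\ge1$.

Let $y\le-|x|$ with $y\ne x$. We may assume that $y$ is admissible. Then so is $x$, because $k_+(y)\le k_\pm(x)\le k_-(y)$ and $w_-\le w_+$. By parity there are two cases.

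If $y\le-|x|-2$, both values $\mu(y\pm1)$ are at most both values $\mu(x\pm1)$. The first identity in (8) gives $\nu(y)\le\nu(x)$.

If $y=-x$ with $x\ge1$, we use $\mu(x-1)\ge\mu(1-x)$ and $\mu(x+1)\ge\mu(-1-x)$. With the second identity in (8), this gives

$$\begin{aligned}R\big(\nu(x)-\nu(-x)\big)&\ge\big(A(x)-B(-x)\big)\mu(1-x)+\big(B(x)-A(-x)\big)\mu(-1-x)\\&=h\,\big(\mu(1-x)-\mu(-1-x)\big)\ \ge\ 0 .\end{aligned}$$

So $\nu$ leans right. ∎

### 6.3 Proof of Theorem 3.1

The coefficients in Property 1 are positive, so it suffices to treat one expectation $\mathbb E^{ij}_k$. In the fork, replace each draw of $i$ or $j$ by a symbol $*$, and condition on the resulting masked sequences.

When the current histogram is $\mathbf s$, the probability of drawing $i$ is the probability of drawing $*$ times

$$\frac{w^{ij}_i+\delta s_i}{w^{ij}_i+w^{ij}_j+\delta(s_i+s_j)},$$

and likewise for $j$. The probabilities of drawing $*$ and of drawing each other value depend only on the masked past. Conditionally, the hidden draws therefore form a fork of the two-valued urn with weights $w_i+\delta$ and $w_j+\delta$. Both weights are at least $\max\{\delta,0\}$.

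Read $i$ as $+1$ and $j$ as $-1$, so that $U=m_i-m_j$ and $V=m_i'-m_j'$. The conditioning fixes $m_i+m_j$ and all other coordinates of $\mathbf m$. Hence $D_{ij}F(\mathbf m)=u(U)$ for a function $u$, which we extend by zero to $\mathbb Z$. It is odd because $F$ is symmetric, and nonnegative on positive integers because $F$ is Schur-convex. In the same way $D_{ij}G(\mathbf m')=v(V)$. By Property 2, the conditional expectation is nonnegative. ∎

### 6.4 Proofs of Theorem 3.2 and Corollary 3.3

**From correlation to convex order.** For an urn sample,

$$G\text{ and }F-G\text{ Schur-convex}\quad\Longrightarrow\quad G^\circ\le_{cx}F^\circ.\tag{9}$$

This follows from the usual supporting-line argument. If $\Phi$ is convex with right derivative $\Phi'$, then

$$\mathbb E\Phi(F^\circ)-\mathbb E\Phi(G^\circ)\ \ge\ \mathbb E\big[\Phi'(G^\circ)(F-G)^\circ\big]=\operatorname{Cov}\big(\Phi'(G^\circ),F-G\big).$$

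The function $\Phi'(G^\circ)$ is Schur-convex, so the covariance is nonnegative by Theorem 3.1.

**The right inequality.** Fix any $m\ge n$. Consider a histogram of size $n-1$ whose $i$-th and $j$-th counts are $a>b$. Put $s=a+b+1\le m$ and $z_t=a-b-1+2t$, so that $0\le z_t<s$ for $0\le t<1$. Then

$$\begin{aligned}(m+2\alpha)\,D_{ij}S_\alpha&=(m+2\alpha)\int_0^1\log\frac{a+t+\alpha}{b+1-t+\alpha}\,dt\\&=2\,\frac{m+2\alpha}{s+2\alpha}\int_0^1\sum_{k\ge0}\frac{z_t^{2k+1}}{(2k+1)(s+2\alpha)^{2k}}\,dt .\end{aligned}$$

Both the fraction and the integral are nonnegative and nonincreasing in $\alpha$. So (9) applies to $F=(m+2\alpha)S_\alpha$ and $G=(m+2\beta)S_\beta$, and

$$(m+2\beta)S_\beta^\circ\ \le_{cx}\ (m+2\alpha)S_\alpha^\circ.\tag{10}$$

Convex order is preserved when both sides are multiplied by the same real number. Taking $m=n$ and using (1) proves the right inequality.

**The left inequality.** Let $O_k=\sum_i(n_i-k-1)_+$, which is Schur-convex. Expanding $j\mapsto\varphi(j+\alpha)$ in its second differences gives

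$$S_\alpha=\text{const}+\sum_{k=0}^{n-2}c(k+\alpha)\,O_k,\qquad c(z)=\int_0^1\!\!\int_0^1\frac{ds\,dt}{z+s+t}.\tag{11}$$

The integral shows that $c$ is completely monotone and log-convex. In particular, $c(k+z)/c(z)$ is nondecreasing in $z$. So (9) applies to $F=S_\beta/c(\beta)$ and $G=S_\alpha/c(\alpha)$, and (1) gives the left inequality.

**Complete monotonicity.** By (1) and (11),

$$\operatorname{Var}\tilde H^{(\alpha)}=\sum_{k,l}\frac{c(k+\alpha)\,c(l+\alpha)}{(n+K\alpha)^2}\operatorname{Cov}(O_k,O_l).$$

The covariances are nonnegative by Theorem 3.1, and products of completely monotone functions are completely monotone.

**The corollary.** Given the $X$ column, the vectors $(n_{x,y})_y$ are independent multinomial histograms of sizes $n_x\le m$. Moreover,

$$(n+K\alpha)\,\tilde H^{(\alpha)}(Y|X)=\text{const}-\sum_xS_\alpha\big((n_{x,y})_y\big).$$

Apply (10) to each summand. Convex order passes to sums of independent variables, as one sees by replacing one summand at a time. ∎

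### 6.5 Proof of Property 3

A convex function on an interval of integers extends to a convex function on $\mathbb Z$, and we use such extensions freely. Write $T=n_{x,y}$.

**Step 1: $\mathbb E[f(n_{x',y'})\mid T=t]$ is convex in $t$.** Let $H_d$ count the marked items among the first $d$ items of a randomly ordered population. Let $\xi,\xi'$ indicate whether the next two items are marked. By exchangeability, the second difference of $d\mapsto\mathbb Ef(H_d)$ is

$$\mathbb E\big[f(H_d+\xi+\xi')-f(H_d+\xi)-f(H_d+\xi')+f(H_d)\big]\ge0.$$

So $\mathbb Ef(H_d)$ is convex in $d$.

The claim is trivial if the two cells coincide. If $x'=x$ and $y'\ne y$, then given $T=t$, the other $n_x-t$ records with value $x$ draw their labels without replacement from the labels different from $y$. Thus $n_{x,y'}$ is distributed as $H_{n_x-t}$ for a fixed population, and the claim follows. The case $y'=y$, $x'\neq x$ is symmetric.

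If both indices differ, first condition on all labels of the records with value $x$. The remaining $n_{y'}-n_{x,y'}$ copies of $y'$ fall uniformly among the other $n-n_x$ records, of which $n_{x'}$ have value $x'$. The conditional mean of $f(n_{x',y'})$ is therefore a convex function of $n_{x,y'}$, and the case $x'=x$ applies to it.

**Step 2: the residuals depend on one cell.** Step 1 for $f(t)=\pm t$ shows that the conditional mean of every cell count given $T$ is affine in $T$. Let $g_0(T)$ be $g(T)$ minus its least-squares affine fit in $T$ alone. Then $g_0(T)$ is orthogonal to the constants and to all cell counts, so $g_0(T)=g(T)^\perp$. Likewise $f(n_{x',y'})^\perp=f_0(n_{x',y'})$. Both $f_0$ and $g_0$ are convex.

**Step 3.** By Steps 1 and 2, the expectation in question is $\mathbb E[\psi(T)g_0(T)]$ for a convex $\psi$. The support points of $T$ at which $g_0\le0$ form a nonempty interval $[t_1,t_2]$. Let $L$ be the affine function that agrees with $\psi$ at $t_1$ and $t_2$, or a supporting line if $t_1=t_2$. Then $\psi-L\le0$ on this interval and $\psi-L\ge0$ outside it. Hence

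$$\mathbb E[\psi(T)g_0(T)]=\mathbb E[(\psi-L)(T)\,g_0(T)]\ge0 .\qquad∎$$

### 6.6 Proof of Theorem 3.4

Since the margins are fixed, $\tilde I^{(\alpha)}=\text{const}+S_\alpha/(n+K\alpha)$, where $S_\alpha$ sums over all cells.

**(a)** All cell counts lie in $[0,m]$. The function $f_\alpha(t)=(m+\alpha)\varphi(t+\alpha)$ has second derivative $(m+\alpha)/(t+\alpha)$, which is nonincreasing in $\alpha$ for $0<t\le m$. For $\alpha\le\beta$, both $f_\beta$ and $f_\alpha-f_\beta$ are thus convex on $[0,m]$. Let $A$ and $B$ be their respective sums over the cells. Property 3 gives $\mathbb E[A^\perp B^\perp]\ge0$, so $\operatorname{sd}\big((A+B)^\perp\big)\ge\operatorname{sd}(A^\perp)$. This is the claim.

**(b)** Suppose that the margin of $Y$ is balanced. Permuting the labels that occur preserves both $S_\alpha$ and the law of the table. For fixed $x$, the covariance $\operatorname{Cov}(S_\alpha,n_{x,y})$ is therefore the same for all these labels. The covariances sum to $\operatorname{Cov}(S_\alpha,n_x)=0$, so each is zero. Hence $S_\alpha^\perp=S_\alpha^\circ$, and (a) applies.

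**(c)** We treat both sampling models together. Let $\hat P$ be the empirical distribution and $\Delta=\hat P-p\otimes q$. Cells with $p_xq_y=0$ are empty. We have $\mathbb E\|\Delta\|^4=O(n^{-2})$. This is elementary for binomial counts, and a hypergeometric count lies below the corresponding binomial in convex order [6, Thm. 4]. Since

$$0\le\hat I\le\mathrm{KL}(\hat P\,\|\,p\otimes q)\le\sum_{p_xq_y>0}\frac{\Delta_{x,y}^2}{p_xq_y},$$

we get $\operatorname{Var}\hat I=O(n^{-2})$.

The score $\tilde I^{(\gamma n)}$ is the mutual information of $(\hat P+\gamma)/(1+K\gamma)$. As a function of $\hat P$, it does not depend on $n$ and has bounded second derivatives on the simplex. So

$$\tilde I^{(\gamma n)}=\text{const}+\sum_{x,y}a_{x,y}\Delta_{x,y}+O(\|\Delta\|^2),$$

where $a_{x,y}$ is $\log(p_xq_y+\gamma)/(1+K\gamma)$ plus a function of $x$ plus a function of $y$. Let

$$\sigma^2=\min_{u,v}\sum_{x,y}p_xq_y\,(a_{x,y}-u_x-v_y)^2 .$$

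Neither marginal is balanced, so we can choose positive entries $p_x\ne p_{x'}$ and $q_y\ne q_{y'}$. Then

$$(p_xq_y+\gamma)(p_{x'}q_{y'}+\gamma)-(p_xq_{y'}+\gamma)(p_{x'}q_y+\gamma)=\gamma(p_x-p_{x'})(q_y-q_{y'})\ne0 .$$

Thus $a$ is not additive on the support of $p\otimes q$, and $\sigma^2>0$.

In the permutation model, $\Delta$ has covariance matrix $(\operatorname{diag}p-pp^\top)\otimes(\operatorname{diag}q-qq^\top)/(n-1)$, so the linear term has variance $\sigma^2/(n-1)$. For i.i.d. records its variance is $\operatorname{Var}_{p\otimes q}(a)/n\ge\sigma^2/n$. In both cases the remainder has standard deviation $O(1/n)$, which proves the claim. ∎

### 6.7 Proofs of Properties 4 and 5

**Property 4.** For $n=2$, Eq. (11) reads $S_\alpha=\text{const}+c(\alpha)O_0$, which gives the equality.

For the second claim, let $J=n_1-n/2$ and $M=n/2+\alpha$. For $|t|\le1$,

$$\varphi(1+t)+\varphi(1-t)=\sum_{k\ge1}\frac{t^{2k}}{k(2k-1)}\in[t^2,\,t^2+t^4].$$

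Taking $t=J/M$ gives

$$(n+2\alpha)S_\alpha=\text{const}+2J^2+E,\qquad 0\le E\le 2J^4/M^2\le8J^4/n^2 .$$

Now $\operatorname{Var}(2J^2)=n(n-1)/2$, while $\mathbb EJ^8=O(n^4)$ gives $\operatorname{sd}E=O(1)$ uniformly in $K$ and $\alpha$. The claim follows from (1). ∎

**Property 5.** The table has entries $T_n$, $r-T_n$, $r-T_n$ and $n-2r+T_n$. The $k$-th factorial moment of $T_n$ is $(r)_k^2/(n)_k\to e^{-k}$, where $(\cdot)_k$ is the falling factorial. So $T_n\to T$ in distribution, with all moments bounded.

Up to a constant, $S_\alpha=\varphi(T_n+\alpha)+E_n(T_n)$, where

$$E_n(t)=\big[\varphi(n-2r+\alpha+t)-\varphi(n-2r+\alpha)\big]-2\big[\varphi(r+\alpha)-\varphi(r+\alpha-t)\big].$$

For fixed $t$, we have $E_n(t)=t(1+\log n)-2t(1+\log r)+o(1)\to0$.

Uniformly in $0\le t\le r$, the first bracket is $t(\log n+O(1))$. By convexity, the second lies between $t\log(r+\alpha)$ and $t(1+\log(r+\alpha))$. Hence $|E_n(t)|\le Ct$ for a constant $C$. By uniform integrability,

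$$n^2\operatorname{Var}\tilde I^{(\alpha)}\to\operatorname{Var}\varphi(T+\alpha)\qquad\text{for each }\alpha\ge0 .$$

Finally, $\varphi$ is nondecreasing on the nonnegative integers, and $\varphi(t+\alpha)-\varphi(t)$ is strictly increasing in $t$ for $\alpha>0$. By Chebyshev's association inequality, these two functions of $T$ are nonnegatively correlated. The second has positive variance, so $\operatorname{Var}\varphi(T+\alpha)>\operatorname{Var}\varphi(T)$. ∎
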